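# Differential Privacy Can Almost Erase the Quantum Query Speedup for Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $N$ bounded $d$-dimensional data points, a quantum algorithm can solve the Lasso with $\sqrt d\,\mathrm{poly}(N)$ queries. It can do so with $(\epsilon,\delta)$-differential privacy at the near-optimal worst-case utility $\tilde O((N\epsilon)^{-2/3})$. When the solution is $s$-sparse, private estimators can reach the better utility $\tilde O(s/(N\epsilon))$. We prove that this gain is incompatible with the quadratic speedup. Fix $s\ge2$, let $N$ be large, and let $N^{s^2}\le d\le\exp(N^{1/4})$, $1/N\le\epsilon\le1$ and $\delta\le1/N$. There is a constant $c_s>0$ such that every private quantum estimator with utility $c_s(N\epsilon)^{-2/3}$ on all noiseless $s$-sparse datasets makes $\Omega_s((d/N)^{\omega_s})$ queries, where $\omega_s\ge\max\{2/3,\,1-4/(s+3)\}$. Conversely, $\tilde O_s(Nd^{s/(s+1)})$ queries give utility $\tilde O(s/(N\epsilon))$. Between these two utilities, the exponent of $d$ is therefore exactly $2/3$ for $s=2$ and $1-\Theta(1/s)$ in general. It is $1/2$ without privacy and $1$ for classical algorithms. Under pure privacy, the same transition occurs at utility $(N\epsilon)^{-1/2}$.

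## I. Introduction

Quantum learning algorithms aim to read less data than classical ones. Differentially private (DP) algorithms aim to reveal little about any single record. Du, Hsieh, Liu, You and Tao [1] asked whether sparse regression can meet both aims, and suggested that privacy may even make a quantum algorithm faster. We determine the utility at which the two aims come into conflict.

A dataset is $D=\{X\in[-1,1]^{N\times d},\,y\in[-1,1]^N\}$, with one row $(X_i,y_i)$ per individual. The Lasso problem is

$$\min_{\theta\in\mathcal C}\ \mathcal L(\theta):=\frac1{2N}\|X\theta-y\|_2^2,\qquad \mathcal C=\{\theta\in\mathbb R^d:\|\theta\|_1\le1\}.\tag{1}$$

The utility of an estimator with output $\hat\theta\in\mathcal C$ is $R_{\mathcal L}=\mathbb E\,\mathcal L(\hat\theta)-\min_{\mathcal C}\mathcal L$. Throughout, $N\ge2$, $1/N\le\epsilon\le1$ and $0\le\delta\le1/N$. We write

$$\rho=(N\epsilon)^{-2/3}\ \text{ if }\delta>0,\qquad \rho=(N\epsilon)^{-1/2}\ \text{ if }\delta=0.$$

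The private Frank–Wolfe algorithm has utility $\tilde O(\rho)$. For small positive $\delta$ and large $d$, this is near-optimal over all datasets [2], [3].

The model of [1], however, is $y=X\theta^*+\text{noise}$ with a sparse $\theta^*$, and the worst-case lower bound does not apply to sparse solutions. We call $D$ **$s$-sparse** if (1) has a minimizer with at most $s$ nonzero entries. We call it **noiseless $s$-sparse** if this minimizer $\theta^*$ is also unique and $y=X\theta^*$. On $s$-sparse data, the exponential mechanism has utility $\tilde O(s/(N\epsilon))$. Without privacy, utility $\alpha$ costs $\tilde O(\sqrt d/\alpha^2)$ quantum queries [4]. One might therefore expect a private estimator with both the better utility and the $\sqrt d$ cost.

**Contributions.** We prove that no such estimator exists.

*Quantum input/output models.* We use the oracles of [1].

**Definition 1** (Input model). An estimator queries the entries $X_{ij}$ and $y_i$ in superposition and outputs a classical vector in $\mathcal C$. Its query complexity is the largest number of queries it makes on any dataset. Privacy is required on all datasets, while utility may be required only on a stated class.

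Our main result is a lower bound with exponent

$$\omega_s=1-\frac1{\max\{3,\lfloor(s+6)/4\rfloor\}}\ \ge\ \max\Big\{\frac23,\ 1-\frac4{s+3}\Big\}.$$

**Theorem 1** (Informal, see Theorem 4). *Fix $s\ge2$, let $N$ be large, and let $N^{s^2}\le d\le\exp(N^{1/4})$. For a constant $c_s>0$, every $(\epsilon,\delta)$-DP quantum estimator with $R_{\mathcal L}\le c_s\rho$ on all noiseless $s$-sparse datasets makes $\Omega_s((d/N)^{\omega_s})$ queries.*

Two upper bounds, assembled from standard tools, show how sharp this is.

**Theorem 2** (Informal, see Theorem 3). *Private quantum estimators attain utility $\tilde O(\rho)$ on all datasets with $\tilde O(N^{5/3}\sqrt d)$ queries. For fixed $s$, they attain utility $\tilde O(s/(N\epsilon))$ on $s$-sparse datasets with $\tilde O_s(Nd^{s/(s+1)})$ queries.*

**Table I.** Query complexity of utility $N^{-\gamma}$ on $s$-sparse data. Here $s\ge2$ is fixed, $\epsilon=1$, $\delta=N^{-2}$, and $d=N^C$ for a constant $C\ge s^2$. Factors $\tilde O_s(N^2)$ are ignored.

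| | Classical, private or not | Quantum, non-private | Quantum private, $s=2$ | Quantum private, any $s\ge2$ |
|---|---|---|---|---|
| $0<\gamma<2/3$ | $d$ | $d^{1/2}$ | $d^{1/2}$ | $d^{1/2}$ |
| $2/3<\gamma<1$ | $d$ | $d^{1/2}$ | $d^{2/3}$ | between $d^{1-4/(s+3)}$ and $d^{1-1/(s+1)}$ |

Theorems 1 and 2 have three consequences.

- Up to logarithmic factors, the utility $(N\epsilon)^{-2/3}$ sought in [1] is the best that is compatible with a quadratic speedup in $d$, even on noiseless $2$-sparse data.
- Below that utility, the remaining speedup tends to zero in the exponent as $s$ grows. The rate $1/s$ is tight up to a factor of four.
- The cause is privacy. The same task without privacy keeps the exponent $1/2$.

The proof overcomes two obstacles. First, we cannot hide whether a good solution exists, because a non-private algorithm finds one with $\sqrt d\,\mathrm{poly}(N)$ queries. We instead hide whether a *sparse* good solution exists. In our null distribution, every good solution spreads a constant part of its weight over many features, and a private estimator cannot choose that many features well.

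Second, a few nonzero real vectors that sum to zero must contain a correlated pair. The hardness of the $k$-sum problem, in which partial solutions look random, therefore does not transfer directly. We plant the rows and the columns of a small matrix of symbols. Each row cancels against the columns, yet almost half of the rows can be seen together without revealing any structure.

## II. Related work

*Quantum regression algorithms.* Chen and de Wolf [4] proved the bounds $\tilde O(\sqrt d/\alpha^2)$ and $\Omega(\sqrt d/\alpha^{1.5})$ for the Lasso. Doriguello et al. [5] treated the regularization path. These lower bounds grow as $\sqrt d$, as any bound must that does not use privacy. We know of no earlier lower bound for the private Lasso with a larger exponent of $d$. The dimension-independent runtime stated in [1] is discussed in Section IV-B.

*Private sparse learning.* Private selection of a support by the exponential mechanism appears in [6]. For well-conditioned designs, noisy iterative hard thresholding achieves fast rates [7]. Our designs are not well conditioned. Conditional computational gaps are known for non-private sparse regression [8] and private sparse mean estimation [9]. Blocki et al. [10] showed that privacy can rule out classical sublinear algorithms for a secret-shared version of one-way marginals. Our bound is unconditional, and it concerns a standard problem whose classical complexity has the same exponent of $d$ with and without privacy.

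*Lower bound techniques.* Lemma 5 is an average-case form of Špalek's bound for orthogonal arrays [12], which extends the $k$-sum bound [11]. Its proof follows the Fourier approach of Zhandry [13] and Belovs [14]. We also use fingerprinting [15], [16], with separate tracing and constraint rows in the spirit of [2]. Further ingredients are the $\ell_1$ isometry of expanders [17] and the correction of almost independent distributions [18]. Planting a small non-expanding set in a random graph is an idea from [19]. The new part is the construction that combines these tools, and the separation it gives.

## III. Preliminaries

We write $[n]=\{1,\dots,n\}$. For an index set $S$, the vector $v_S$ agrees with $v$ on $S$ and is zero elsewhere. Logarithms are natural. The notation $\tilde O$ hides powers of $\log(Nd)$ and, when $\delta>0$, of $\log(1/\delta)$. A distribution on $\Sigma^\ell$ is *$r$-wise uniform* if any $r$ of its coordinates are uniform on $\Sigma^r$.

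### A. Restricted isometries

**Proposition 1** ([20]). *There is an absolute constant $C_0$ with the following property. If $V$ is a finite set and $N'\ge C_0K\log(2|V|)$, then some $H\in\{\pm1\}^{N'\times V}$ satisfies*

$$\tfrac12\|v\|_2\le\|Hv\|_2/\sqrt{N'}\le2\|v\|_2$$

*for all $v$ with at most $2K$ nonzero entries.*

We need a standard consequence [21]. For every $v\in\mathbb R^V$ and every $\Gamma\subseteq V$ with $|\Gamma|\le K$,

$$\|v_\Gamma\|_2\le\frac{2\|Hv\|_2}{\sqrt{N'}}+\frac{4\|v\|_1}{\sqrt K}.\tag{2}$$

To see this, split the coordinates outside $\Gamma$, in order of decreasing magnitude, into groups $\Gamma_1,\Gamma_2,\dots$ of size $K$. Then $\sum_{l\ge2}\|v_{\Gamma_l}\|_2\le\|v\|_1/\sqrt K$. Apply the lower isometry bound to $v_{\Gamma\cup\Gamma_1}$ and the upper bound to each remaining group.

### B. Quantum computation

**Proposition 2** (Subset finding, [22], [23]). *Fix $\ell\ge1$. Given an oracle for $x_1,\dots,x_d$ and any property of $\ell$-tuples of pairs $(j,x_j)$, one can decide with bounded error whether some $\ell$ distinct indices have the property, using $O_\ell(d^{\ell/(\ell+1)})$ queries.*

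### C. Differential privacy

Two datasets are neighbors if they differ in one row. An estimator $\mathcal A$ is $(\epsilon,\delta)$-DP if

$$\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$$

for all neighbors $D,D'$ and all events $E$. We use two standard facts.

- If a score $h$ on a finite set $\Theta$ changes by at most $\Delta$ between neighbors, then sampling with probabilities proportional to $e^{-h/\lambda}$ is $(2\Delta/\lambda,0)$-DP. Its expected score is at most $\min h+\lambda\log|\Theta|$ [24].
- An adaptive composition of $T$ mechanisms that are $(\epsilon_0,0)$-DP is $(T\epsilon_0,0)$-DP. For $\delta>0$, it is also $(\sqrt{2T\log(1/\delta)}\,\epsilon_0+T\epsilon_0(e^{\epsilon_0}-1),\ \delta)$-DP [25].

## IV. Quantum private Lasso estimators

### A. The upper bounds

Both estimators use the following selection routine.

**Lemma 1.** *Fix $\ell\ge1$ and let $0<\epsilon_0\le1$. Let $\Theta$ be a finite set, and let $h:\Theta\to[-2,2]$ change by at most $4/N$ between neighbors. Suppose that each $h(\theta)$ is determined by data already read and at most $\ell$ further columns of $X$, whose indices depend only on $\theta$. Then an $(\epsilon_0,0)$-DP quantum algorithm outputs $\hat\theta$ with*

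$$\mathbb E\,h(\hat\theta)\le\min h+O\Big(\frac{\log(2|\Theta|)}{N\epsilon_0}\Big),$$

*using $O_\ell\big(Nd^{\ell/(\ell+1)}\log^2(N|\Theta|/\epsilon_0)\big)$ queries.*

*Proof.* Round $h$ down to a multiple $\bar h$ of $1/N$, which has sensitivity at most $5/N$. Put $\lambda=20/(N\epsilon_0)$ and draw independent standard Gumbel variables $G_\theta$. The minimizer of $\bar h(\theta)-\lambda G_\theta$ has probabilities proportional to $e^{-\bar h/\lambda}$, so it is $(\epsilon_0/2,0)$-DP.

Once the $G_\theta$ are fixed, there are $O(N|\Theta|)$ possible noisy scores. Almost surely they are distinct, so each identifies its $\theta$. We find the smallest attained score by binary search. Each comparison is an instance of Proposition 2, with a column query costing $O(N)$ entry queries. Repetition reduces the total error probability to $\epsilon_0/(10N|\Theta|)$ within the stated cost.

Finally, with probability $1/N$, replace the output by a uniform element of $\Theta$. If the ideal sampler is modified in the same way, all its output probabilities are at least $1/(N|\Theta|)$. The actual probabilities are within a factor $1\pm\epsilon_0/10$ of these, and hence within $e^{\pm\epsilon_0/8}$. This proves privacy. Rounding, errors and replacement add $O(1/N)$ to the expected score. ∎

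**Theorem 3** (Utility and queries).

1. *An $(\epsilon,\delta)$-DP quantum estimator has $R_{\mathcal L}=\tilde O(\rho)$ on all datasets and makes $\tilde O(N^{5/3}\sqrt d)$ queries.*
2. *For fixed $s\le d$, an $(\epsilon,0)$-DP quantum estimator has $R_{\mathcal L}=O(s\log(Nd)/(N\epsilon))$ on all $s$-sparse datasets and makes $\tilde O_s(Nd^{s/(s+1)})$ queries.*

*Proof.* Both estimators first read $y$.

For part 1, run private Frank–Wolfe [2] from $\theta^{(0)}=0$ for $T=\lceil1/\rho\rceil$ steps. At step $\tau$, use Lemma 1 with $\ell=1$ to select a vertex $v$ of $\mathcal C$ with score $\langle v,\nabla\mathcal L(\theta^{(\tau)})\rangle$. Read its column, and set $\theta^{(\tau+1)}=(1-\mu_\tau)\theta^{(\tau)}+\mu_\tau v$ with $\mu_\tau=2/(\tau+2)$.

Take $\epsilon_0=\epsilon/\sqrt{8T\log(1/\delta)}$ if $\delta>0$, and $\epsilon_0=\epsilon/T$ otherwise. Composition gives privacy, and each selection has expected error at most $\xi=\tilde O(\rho)$. As in [26], the expected excess losses $g_\tau$ satisfy

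$$g_{\tau+1}\le(1-\mu_\tau)g_\tau+\mu_\tau\xi+2\mu_\tau^2.$$

Induction gives $g_T\le\xi+8/(T+2)$. The query bound follows from $T=O(N^{2/3})$.

For part 2, let $\Theta$ consist of the vectors in $\mathcal C$ with at most $s$ nonzero entries, all multiples of $1/(sN)$. Then $\log|\Theta|=O(s\log(Nd))$. Rounding a sparse minimizer toward zero increases $\mathcal L$ by at most $2/N$. Apply Lemma 1 with $h=\mathcal L$, $\ell=s$ and $\epsilon_0=\epsilon$. ∎

### B. The lower bounds in non-private settings

**Proposition 3.** *Utility $1/25$ on noiseless $1$-sparse datasets requires $\Omega(d)$ classical queries and $\Omega(\sqrt d)$ quantum queries.*

*Proof.* Let $y$ and one unknown column $j$ be all ones, and let the other columns be zero. Then $\mathcal L(\theta)=(1-\theta_j)^2/2$. By Markov's inequality, $\hat\theta_j>1/2$ with probability more than $2/3$. The estimator therefore solves unstructured search, and the search lower bounds apply [27]. ∎

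This familiar reduction shows that Theorem 1 of [1], which combines utility $\tilde O((N\epsilon)^{-2/3})$ with runtime $\tilde O(N^{5/2}\epsilon^2)$, cannot hold as stated. Take $\epsilon=1$ and $d=N^6$. The formal version, Theorem 5 of [1], has the Lipschitz constant as an additive term in the utility, and that term does not vanish here.

## V. The lower bound in the private setting

**Theorem 4** (Query lower bound). *For every $s\ge2$ there are constants $c_s,c_s'>0$ and $N_s$ such that the following holds. Let $N\ge N_s$, $N^{s^2}\le d\le\exp(N^{1/4})$, $1/N\le\epsilon\le1$ and $0\le\delta\le1/N$. Every $(\epsilon,\delta)$-DP quantum estimator with $R_{\mathcal L}\le c_s\rho$ on all noiseless $s$-sparse datasets makes at least $c_s'(d/N)^{\omega_s}$ queries. This holds even if one query returns an entire column of $X$.*

We first define a distribution of datasets and show that every private estimator fails on it, whatever its query complexity. We then plant a sparse solution that is hard to detect. Constants in this section may depend on $s$, and $N$ is sufficiently large.

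### A. The hard datasets

Let $r=\max\{1,\lfloor(s-2)/4\rfloor\}$. Put $t=1$ if $s\le9$, and $t=2r+1$ otherwise. Then $2t\le s$ and $\omega_s=(r+1)/(r+2)$. Set

$$\beta=\frac1{10t},\qquad\eta=\frac\beta{100},\qquad\kappa=\frac t2-\frac18,\qquad k=\frac1\rho,$$

$$n=\Big\lfloor\frac{\beta^2\rho N}{200}\Big\rfloor,\qquad\alpha=\frac{\beta^2n}{32N},\qquad K=\lceil128^2t^3k\rceil,\qquad M=\Big\lceil k\Big(\frac{2^{t+1}d}\eta\Big)^{1/\kappa}\Big\rceil.$$

Since $N^{-2/3}\le\rho\le1$, we have $1\le k\le N^{2/3}$, $2\le n+1\le N/4$, and

$$\beta^4\rho/12800\le\alpha\le\beta^4\rho/6400.\tag{3}$$

*Words and grids.* Partition the $d$ features into $t$ *left* blocks and $t$ *right* blocks, each of size at least $\lfloor d/(2t)\rfloor$. Each feature $j$ carries a word $w_j\in[M]^t$. Let $V=[t]\times[t]\times[M]$, and define $A\in\{0,\pm1\}^{V\times d}$ as follows.

- If $j$ is in left block $a$, its column has $+1$ at $(a,b,w_j(b))$ for each $b\in[t]$.
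- If $j$ is in right block $b$, its column has $-1$ at $(a,b,w_j(a))$ for each $a\in[t]$.

All other entries are zero, so each column has exactly $t$ nonzero entries.

A *grid* consists of one feature from each block, such that for some matrix $Q\in[M]^{t\times t}$ the word from left block $a$ is row $a$ of $Q$, and the word from right block $b$ is column $b$ of $Q$. The columns of $A$ in a grid sum to zero.

*The dataset.* Let $N'=N-n-1\ge N/2$. Since $K\log(2|V|)=O(N^{2/3}\log d)=o(N)$, we can fix a matrix $H$ as in Proposition 1. Given the words and a matrix $Z\in\{0,1\}^{n\times d}$, put

$$X=\begin{pmatrix}Z\\ t^{-1}HA\\ 0\end{pmatrix},\qquad y=\begin{pmatrix}\mathbf 1_n\\ 0\\ 0\end{pmatrix}.\tag{4}$$

The last block is a single zero row. All entries lie in $[-1,1]$, and column $j$ depends on the words only through $w_j$.

*The null distribution.* The words are independent and uniform. Independently of them, draw $p_1,\dots,p_d$ independently and uniformly from $[0,1]$, and then independent bits $Z_{ij}$ with mean $p_j$. Write $\bar z_j=\frac1n\sum_iZ_{ij}$. Call feature $j$ *full* if $\bar z_j=1$. Features are full independently, each with probability $1/(n+1)$.

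### B. Private estimators fail on the null distribution

For a set $S$ of features, let $\Gamma(S)\subseteq V$ be the union of the supports of their columns in $A$.

**Lemma 2** (Expansion). *With probability at least $1-\eta$, every $S$ with $|S|\le k$ satisfies $|\Gamma(S)|\ge(t-\kappa)|S|$. On this event, $\|Av\|_1\ge\|v\|_1/4$ for every $v$ with at most $k$ nonzero entries.*

*Proof.* Fix $S$ of size $h\le k$, and expose its $th$ symbols one at a time. Each symbol determines an element of $V$. Call the symbol a *repeat* if that element has appeared before. This has conditional probability at most $k/M$. The probability of more than $\kappa h$ repeats is therefore at most $2^{th}(k/M)^{\kappa h}$. A union bound gives total failure probability at most

$$\sum_{h\ge1}\big(2^td\,(k/M)^\kappa\big)^h\le\sum_{h\ge1}(\eta/2)^h\le\eta.$$

For the second claim, we follow [17]. Order the support of $v$ by decreasing $|v_j|$, and let $c_j$ count the repeats of feature $j$ in this order. By expansion, the first $h$ of the $c_j$ sum to at most $\kappa h$. Summation by parts gives $\sum_jc_j|v_j|\le\kappa\|v\|_1$. At each element of $V$, the magnitude of $Av$ is at least that of its first contribution minus those of the later ones. Hence

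$$\|Av\|_1\ge\sum_j(t-2c_j)|v_j|\ge(t-2\kappa)\|v\|_1=\tfrac14\|v\|_1.\qquad∎$$

For $\theta\in\mathcal C$, define its *light part* $u$ and a statistic $\Phi$ by

$$u_j=|\theta_j|\cdot\mathbf 1[\,|\theta_j|\le1/k\,],\qquad\Phi(\theta)=\sum_ju_j(2\bar z_j-1).$$

We always have $\|u\|_1\le1$, $\|u\|_2^2\le\rho$ and $|\Phi|\le1$. The next two lemmas show that accuracy makes $\Phi$ large, while privacy makes its mean small.

**Lemma 3.** *On the event of Lemma 2, every $\theta\in\mathcal C$ with $\mathcal L(\theta)\le\alpha$ satisfies $\Phi(\theta)\ge\beta/2$.*

*Proof.* The first $n$ rows and the Cauchy–Schwarz inequality give

$$1-\sum_j\theta_j\bar z_j\le\sqrt{2N\alpha/n}=\beta/4.$$

Since $0\le\bar z_j\le1$ and $\|\theta\|_1\le1$, it follows that

$$\|\theta\|_1\ge\tfrac34,\qquad\sum_ju_j(1-\bar z_j)\le\sum_j|\theta_j|(1-\bar z_j)\le\beta/4.\tag{5}$$

Let $S=\{j:|\theta_j|>1/k\}$, $\Gamma=\Gamma(S)$ and $v=A\theta$. Then $|S|\le k$, $|\Gamma|\le tk\le K$ and $\|v\|_1\le t$. The middle rows of (4) give $\|Hv\|_2^2/N'\le4t^2\alpha$. By (2), (3) and the choice of $K$,

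$$\|v_\Gamma\|_1\le\sqrt{tk}\,\|v_\Gamma\|_2\le4t^{3/2}\big(\sqrt{k\alpha}+\sqrt{k/K}\big)\le\tfrac1{16}.$$

The vector $A\theta_S$ is supported on $\Gamma$. Lemma 2 therefore yields

$$\tfrac14(\|\theta\|_1-\|u\|_1)\le\|A\theta_S\|_1\le\|v_\Gamma\|_1+t\|u\|_1.$$

With (5), this gives $\|u\|_1\ge1/(8t+2)\ge\beta$. Finally,

$$\Phi=\|u\|_1-2\sum_ju_j(1-\bar z_j)\ge\beta/2.\qquad∎$$

**Lemma 4.** *Under the null distribution, the output $\hat\theta$ of any $(\epsilon,\delta)$-DP estimator satisfies $\mathbb E\,\Phi(\hat\theta)\le\beta/10$.*

*Proof.* Fix the words.

*Case $\delta>0$.* Let $Z_{-i}$ denote the other rows of $Z$, and put $\phi_{ij}=Z_{ij}-\mathbb E[Z_{ij}\mid Z_{-i}]$. Laplace's rule of succession gives

$$\phi_{ij}=Z_{ij}-\frac{n\bar z_j-Z_{ij}+1}{n+1},\qquad\sum_{i=1}^n\phi_{ij}=\frac n{n+1}(2\bar z_j-1).$$

Thus $\Phi=\frac{n+1}n\sum_iF_i$, where $F_i=\sum_ju_j\phi_{ij}\in[-1,1]$.

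Define $F_i'$ with the same $\phi_{ij}$, but with the light part $u'$ of the output on the dataset whose row $i$ is replaced by zeros. Given $Z_{-i}$ and $u'$, the $\phi_{ij}$ are independent, with mean zero and variance at most $1/4$. Hence $F_i'$ has mean zero and $\mathbb E|F_i'|\le\sqrt\rho/2$.

For each fixed $Z$, apply privacy to the positive and negative parts of $F_i$. Averaging over $Z$ gives

$$\mathbb EF_i\le e^\epsilon\,\mathbb E(F_i')^+-e^{-\epsilon}\,\mathbb E(F_i')^-+2\delta\le\epsilon\sqrt\rho+2\delta.$$

Since $N\epsilon\rho^{3/2}=1$ and $\delta\le1/N$,

$$\mathbb E\Phi\le2n(\epsilon\sqrt\rho+2\delta)\le\beta^2/100+\beta^2/50\le\beta/10.$$

*Case $\delta=0$.* Define $\Phi'$ with the same $\bar z_j$, but with the output on the dataset whose first $n$ rows are zeros. This output is independent of $Z$. The variables $2\bar z_j-1$ are independent, centered and bounded by one. Group privacy and Hoeffding's lemma give, for $\lambda>0$,

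$$e^{\lambda\mathbb E\Phi}\le\mathbb Ee^{\lambda\Phi}\le e^{n\epsilon}\,\mathbb Ee^{\lambda\Phi'}\le e^{n\epsilon+\lambda^2\rho/2}.$$

Optimizing $\lambda$ and using $N\epsilon\rho^2=1$, we obtain $\mathbb E\Phi\le\sqrt{2n\epsilon\rho}\le\beta/10$. ∎

**Corollary 1.** *Under the null distribution, every $(\epsilon,\delta)$-DP estimator has $\Pr[\mathcal L(\hat\theta)>\alpha]\ge33\eta$.*

*Proof.* Call this probability $p$. Lemmas 2–4 and $\Phi\ge-1$ give

$$\beta/10\ge\beta/2-(p+\eta)(1+\beta/2).$$

Since $\beta\le1/10$, we get $p+\eta\ge0.38\beta=38\eta$. ∎

### C. Hiding a sparse solution

The quantum part of the argument is the following lemma, proved in the Appendix. A query may be any unitary of the form $\sum_i|i\rangle\langle i|\otimes O_i(x_i)$. The index register may also take extra values on which the action is independent of the input.

**Lemma 5** (Planted tuples). *Let $\Sigma$ be finite, let $1\le r<\ell$, and let $\nu$ be an $r$-wise uniform distribution on $\Sigma^\ell$. Under $\mathsf P_0$, the input is $\ell$ lists of $m$ independent uniform symbols. Under $\mathsf P_1$, one independent uniform position in each list is then overwritten, using a sample from $\nu$. For any $q$-query quantum algorithm, the acceptance probabilities under $\mathsf P_0$ and $\mathsf P_1$ differ by at most*

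$$2^{\ell+3}\big(q/m^{(r+1)/(r+2)}\big)^{1/2}.$$

Put $m=\lceil d/(4tN)\rceil$. The *hidden blocks* are both blocks if $t=1$, and the $t$ left blocks otherwise. Let $\ell$ be their number, so that $r<\ell$. The *hidden words* are those of the first $m$ full features of each hidden block, when these exist. Let $\sigma$ consist of $Z$ and all other words. Under the null distribution, the hidden words are independent and uniform given $\sigma$.

**Lemma 6.** *With probability at least $1-\eta$, the value $\sigma$ is* good *in the following sense. Every block has at least $m$ full features, and there is an $r$-wise uniform distribution $\nu$ on $([M]^t)^\ell$ with this property: overwriting any one hidden word in each hidden block, using a sample from $\nu$, creates a grid of full features with probability at least $1-\eta$.*

*Proof.* Each block contains at least $d/(tN)$ full features in expectation, and $d/N\ge N^3$. By the Chernoff bound, all blocks contain at least $m$ of them with probability $1-o(1)$. If $t=1$, let $\nu$ be the law of two equal uniform words, and we are done.

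Suppose $t=2r+1$, so that $\kappa=r+3/8$. Since $d\ge N^{(4r+2)^2}$ and $k\le N$,

$$\frac m{M^r}=\Omega\Big(\frac{d^{3/(8r+3)}}{Nk^r}\Big)=\Omega(N^{5r+2}).\tag{6}$$

For a right block $b$, let $f$ be the density, relative to the uniform measure on $[M]^t$, of the empirical distribution of the words of its first $m$ full features. Let $f_U$ be its marginal density on $U\subseteq[t]$, and put $\zeta=\eta/t$.

For $|U|\le r$, each value of $f_U$ is a normalized binomial count whose mean before normalization is at least $m/M^r$. There are at most $t2^tM^r$ such counts over all right blocks, and $\log M=O(N^{1/4})$. By (6) and the Chernoff bound, with probability $1-o(1)$ all of them satisfy $|f_U-1|\le3^{-t}\zeta$.

We now correct $f$ to make it exactly $r$-wise uniform. Its component of degrees $1$ to $r$ is

$$g=\sum_{1\le|U|\le r}\ \sum_{U'\subseteq U}(-1)^{|U\setminus U'|}(f_{U'}-1).$$

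The function $g$ has mean zero, satisfies $|g|\le\zeta$, and has the same marginals as $f-1$ on all sets of at most $r$ coordinates. Therefore

$$\frac{f+\zeta-g}{1+\zeta}$$

is the density of an $r$-wise uniform distribution $\nu_b$. It is at least $f/(1+\zeta)$, so $\nu_b$ has mass at most $\zeta$ outside the support of $f$.

Draw $Q\in[M]^{t\times t}$ with independent columns, column $b$ from $\nu_b$. Let $\nu$ be the law of the tuple of rows of $Q$. Any $r$ rows are uniform, because their entries are uniform within each column and the columns are independent. With probability at least $1-t\zeta=1-\eta$, each column $b$ is the word of a full feature in right block $b$. These features and the overwritten ones form a grid. ∎

**Lemma 7.** *Suppose that a dataset $D$ of the form (4) contains a grid $G$ of full features. Then $D$ has a noiseless $s$-sparse neighbor $D^+$ with $\mathcal L_D\le\mathcal L_{D^+}$ on $\mathcal C$.*

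*Proof.* Replace the last row by $(\mathbf 1_G,1)$, where $\mathbf 1_G$ is the indicator vector of $G$. This adds a nonnegative term to the loss. The vector $\theta^*=\mathbf 1_G/(2t)$ has $2t\le s$ nonzero entries and fits every row exactly.

Let $\theta\in\mathcal C$ also have zero loss. The last row gives $\sum_{j\in G}\theta_j=1$, so $\theta$ is supported on $G$. Then $A\theta$ has at most $t^2\le2K$ nonzero entries and $HA\theta=0$. Proposition 1 gives $A\theta=0$. The entry of $A\theta$ at $(a,b,Q_{ab})$ is the weight of the grid's left feature $a$ minus the weight of its right feature $b$. Hence all weights on $G$ are equal, and $\theta=\theta^*$. ∎

### D. Proof of Theorem 4

Put $c_s=\eta\beta^4/25600$, so that $c_s\rho\le\eta\alpha/2$ by (3). Let a private estimator make $q$ queries and have utility $c_s\rho$ on noiseless $s$-sparse datasets.

*Sparsifying the output.* Replace its output $\theta$ by the average $\hat\theta$ of $N$ independent samples from $\{0,\pm e_1,\dots,\pm e_d\}$, each with mean $\theta$. This preserves privacy and uses no queries. It increases the expected loss by at most $1/(2N)\le\eta\alpha/2$. The new output has at most $N$ nonzero entries. By Markov's inequality, its loss exceeds $\alpha$ with probability at most $\eta$ on every noiseless $s$-sparse dataset.

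Now let $D$ contain a grid of full features. Privacy and Lemma 7 give

$$\Pr[\mathcal L_D(\hat\theta(D))>\alpha]\le\Pr[\mathcal L_{D^+}(\hat\theta(D))>\alpha]\le e^\epsilon\eta+\delta\le3\eta.\tag{7}$$

*The distinguisher.* By Corollary 1 and Lemma 6, there is a good $\sigma$ such that, under the null distribution,

$$\Pr[\mathcal L(\hat\theta)>\alpha\mid\sigma]\ge32\eta.$$

Fix this $\sigma$ and its distribution $\nu$, and regard the hidden words as the input of Lemma 5. Run the estimator, read the words in the support of $\hat\theta$, and accept if $\mathcal L(\hat\theta)>\alpha$.

A query to an entry or a column of $X$ has the form allowed in Lemma 5, because a column depends on at most one hidden word. The test thus uses at most $q+N$ queries. It accepts with probability at least $32\eta$ under $\mathsf P_0$. By Lemma 6 and (7), it accepts with probability at most $4\eta$ under $\mathsf P_1$. Lemma 5 gives

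$$q+N\ge\big(28\eta/2^{\ell+3}\big)^2\,m^{\omega_s}.$$

Since $m\ge d/(4tN)$ and $m^{\omega_s}=\Omega(N^2)$, the term $N$ is negligible. Hence $q\ge c_s'(d/N)^{\omega_s}$. ∎

**Remark 1.** The proof uses accuracy only on the datasets $D^+$. On these, a non-private algorithm recovers $\theta^*$ exactly with $O_s(\sqrt d)$ queries, by Grover search in the last row. A private estimator cannot rely on that row. The lower bound also allows dense outputs, so it is not a consequence of requiring support recovery.

## VI. Applications

The results give a standard learning problem on which privacy removes almost all of a quadratic quantum advantage.

**Corollary 2.** *Let $\xi>0$, $2/3<\gamma<1$, $\epsilon=1$ and $\delta=N^{-2}$. There are constants $s$ and $C$ such that, for $d=N^C$ and large $N$, utility $N^{-\gamma}$ on $s$-sparse datasets*

- *is attained by a non-private quantum estimator with at most $d^{1/2+\xi}$ queries;*
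- *is attained by a private classical estimator with at most $d^{1+\xi}$ queries;*
- *requires at least $d^{1-\xi}$ queries from every private quantum estimator.*

*Proof.* Choose $s\ge2$ with $4/(s+3)\le\xi/2$, and an integer $C\ge\max\{s^2,3/\xi\}$. The algorithm of [4] uses $\tilde O(N^2\sqrt d)$ queries. Repeating it $O(\log N)$ times and keeping the best of its sparse outputs gives the utility in expectation. A classical estimator can read all $N(d+1)$ entries and run the exponential mechanism from Theorem 3. The last claim follows from Theorem 4. ∎

Together with Theorem 3 and Proposition 3, the same estimates give Table I.

## VII. Conclusion

Sparsity improves the utility of the private Lasso, but for large $d$ the improvement costs the quadratic quantum speedup. Up to logarithmic factors, the transition occurs at $(N\epsilon)^{-2/3}$ under approximate privacy and at $(N\epsilon)^{-1/2}$ under pure privacy. Below the transition, and above $\tilde O(s/(N\epsilon))$, the exponent of $d$ is $2/3$ for $s=2$ and $1-\Theta(1/s)$ in general.

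The exact exponent for $s\ge3$ remains open, as does the optimal power of $N$. Our lower bound needs $d$ to be a large power of $N$ and uses ill-conditioned designs. Our upper bounds count queries and not gates.

## Appendix: Proof of Lemma 5

Put $z=q/m^{(r+1)/(r+2)}$. We may assume $z\le1$. Defer all measurements, so that the state at each time is a unit vector $\psi(x)$ depending on the input $x$.

Let $J$ be the random set of planted positions, one in each list. Let $\mathsf P_J$ be the law $\mathsf P_1$ conditioned on $J$. For a vector-valued function $\phi$, write

$$\|\phi\|^2=\mathbb E_{\mathsf P_0}|\phi(x)|^2,\qquad\|\phi\|_J^2=\mathbb E_{\mathsf P_J}|\phi(x)|^2.$$

Let $E_i$ average uniformly over the coordinate $x_i$. For sets of positions $U\subseteq S$, define

$$\Pi_{S,U}=\prod_{i\in U}(I-E_i)\prod_{i\in S\setminus U}E_i.$$

For fixed $S$, these are mutually orthogonal projections under $\mathsf P_0$ that sum to $I$. Taking $S$ to be all positions gives the Efron–Stein decomposition $\phi=\sum_W\phi^W$. In general, $\Pi_{S,U}$ keeps the components with $W\cap S=U$. We use two facts.

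**(a)** If $\phi$ depends on at most $r$ of the coordinates in $J$, and arbitrarily on those outside $J$, then $\|\phi\|_J=\|\phi\|$. This follows from $r$-wise uniformity.

**(b)** Each query increases by at most one the number of coordinates on which a term of the state depends. Thus $\psi^W=0$ for $|W|>q$. The same holds for the component $\psi_i$ of $\psi$ with index register $i$. Let $\phi$ be one of these functions, and let $U$ be the part of $J$ in $h$ specified lists. A fixed $W$ with $|W|\le q$ contains $U$ with probability at most $(q/m)^h$. Hence, for any $S\supseteq U$,

$$\mathbb E_J\|\Pi_{S,U}\phi\|^2\le(q/m)^h\|\phi\|^2.$$

This remains true after conditioning on the planted positions in the other lists.

*The progress measure.* Define

$$\Pi_J=\sum_{U\subseteq J,\ |U|\le r}\Pi_{J,U},\qquad\operatorname{err}(\psi)=\big(\mathbb E_J\|(I-\Pi_J)\psi\|_J^2\big)^{1/2}.$$

Initially $\operatorname{err}=0$, and input-independent unitaries do not change it. For a query $O$,

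$$(I-\Pi_J)O\psi=O(I-\Pi_J)\psi+[O,\Pi_J]\psi.$$

Since $O$ is unitary for each input, it preserves $\|\cdot\|_J$. A query therefore increases $\operatorname{err}$ by at most $(\mathbb E_J\|[O,\Pi_J]\psi\|_J^2)^{1/2}$.

If $i\notin J$, then $O_i$ commutes with $\Pi_J$. If $i\in J$, put $S=J\setminus\{i\}$ and write

$$\Pi_J=\sum_{U\subseteq S,\ |U|<r}\Pi_{S,U}+\sum_{U\subseteq S,\ |U|=r}E_i\Pi_{S,U}.$$

The operator $O_i$ commutes with every $\Pi_{S,U}$, so

$$[O_i,\Pi_J]\psi_i=\sum_{|U|=r}(O_iE_i-E_iO_i)\,\Pi_{S,U}\psi_i.$$

Among the coordinates in $J$, both $E_i\Pi_{S,U}\psi_i$ and $E_iO_i\Pi_{S,U}\psi_i$ depend only on those in $U$. By (a) and the unitarity of $O_i$,

$$\|[O_i,\Pi_J]\psi_i\|_J\le2\sum_{|U|=r}\|\Pi_{S,U}\psi_i\|.$$

The sum has at most $2^{\ell-1}$ terms, and $\Pr[i\in J]=1/m$. Different values of $i$ give orthogonal states of the index register. By (b) and Minkowski's inequality,

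$$\mathbb E_J\|[O,\Pi_J]\psi\|_J^2\le\frac{4^\ell}m\Big(\frac qm\Big)^r\sum_i\|\psi_i\|^2\le\frac{4^\ell}m\Big(\frac qm\Big)^r.$$

The final state consequently satisfies

$$\operatorname{err}(\psi)\le2^\ell q\,m^{-1/2}(q/m)^{r/2}=2^\ell z^{(r+2)/2}\le2^\ell\sqrt z.$$

*The acceptance probabilities.* Let $\bar\psi_J=\Pi_{J,\emptyset}\psi$, which does not depend on the coordinates in $J$. Then

$$\psi-\bar\psi_J=(I-\Pi_J)\psi+\sum_{1\le|U|\le r}\Pi_{J,U}\psi.$$

Apply (a) and (b) to each term of the sum, and use $q/m\le z$. This gives

$$\big(\mathbb E_J\|\psi-\bar\psi_J\|_J^2\big)^{1/2}\le2^{\ell+1}\sqrt z.$$

A fixed $W$ meets $J$ with probability at most $|W|/m$, so also

$$\big(\mathbb E_J\|\psi-\bar\psi_J\|^2\big)^{1/2}\le\sqrt z.$$

Let $\Lambda$ be the accepting projector, and let $p_0,p_1$ be the two acceptance probabilities. We have $\|\Lambda\bar\psi_J\|_J=\|\Lambda\bar\psi_J\|$ for every $J$. The triangle inequality gives $|\sqrt{p_1}-\sqrt{p_0}|\le(2^{\ell+1}+1)\sqrt z$. Hence $|p_1-p_0|\le2^{\ell+3}\sqrt z$. ∎
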